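# On optimal asynchronous Newton-iterative methods for sparse systems with exponential evaluation times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [12] M. Pott decoupled the inner and outer iterations of Newton-iterative methods and obtained quadratic convergence, counted in evaluations, under deterministic bounds on the delays. We ask what is possible in elapsed time if each of the $n$ equations has its own processor, the evaluation times are independent and exponential with mean one, and all other work is free. Our systems have a connected sparsity graph of bounded degree and a Lipschitz Jacobian, satisfy a maximum norm contraction condition with a fixed constant, and are started near the root.

For $n,L\to\infty$ we determine the least time in which any method can guarantee the error $2^{-L}$ with probability $1/2$, up to a factor $1+o(1)$ in the time and a constant factor in $L$. Pott's method attains this time. On a $d$-dimensional grid of side at least $L$, a single component needs the time $(1+o(1))\,d\ln^2L/(2\ln 2)$, so no method has an order greater than one uniformly in $n$. For entire nonlinearities on these grids at most a factor $O(\ln\ln L)$ can be saved. In the maximum norm, the largest gain in worst-case time over the synchronous Newton method is $(1+o(1))\sqrt{\tfrac12\log_2 n}$, and it is attained on tridiagonal systems. For fixed $n$ the optimal order per unit time is exactly that of the synchronous method.

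**Key words:** Asynchronous iterations, Newton-iterative methods, lower bounds, random delays.

**AMS(MOS) subject classification.** 65H10, 65Y05, 65Y20.

## 1 Introduction

Sherman [14] showed that a Newton-iterative method keeps the order two if the number of inner iterations is doubled in each outer step, and White [16] carried this over to multisplittings. Pott [12], building on Baudet [1] and El Tarazi [7], removed the synchronization. In his method the component functions and partial derivatives are evaluated asynchronously, and these evaluations are regarded as the only expensive work. He does not ask how much time is gained in this way, or whether another method could gain more.

For linearly convergent iterations the usual comparison takes exponential delays. A global barrier then costs a factor of order $\ln n$, see Bertsekas and Tsitsiklis [2], §1.4, and Hannah and Yin [8]. For Newton's method, Bojańczyk [3] found an optimal member of a class of asynchronous methods with fixed evaluation costs and showed that its gain is bounded by a constant. Upper bounds are known for Newton methods which refresh one term of a sum cyclically [13] or at random [9], which run on Poisson clocks in a network [10], or which use delayed Hessians [5]. The time lower bounds of Tyurin and Richtárik [15] concern stochastic first order optimization. We know of no earlier lower bound for arbitrary methods which shows how random evaluation times and sparsity limit superlinear convergence.

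Throughout, $\Delta\ge2$ and $0<\omega<1$ are fixed, and $D:=\Delta+1$. The letters $c,C,C'$ denote positive constants which depend only on $\Delta$ and $\omega$. The value of $C$ may change from line to line.

**Definition 1.1** Let $\Gamma$ be a connected graph on $\{1,\dots,n\}$ with degrees at most $\Delta$ and distance $\varrho$, and let $U_i:=\{j\mid\varrho(i,j)\le1\}$. Then $\mathcal F(\Gamma)$ is the class of all $C^1$ maps $F:[-1,1]^n\to\mathbb R^n$ such that

(i) $F_i$ depends only on the $x_j$ with $j\in U_i$,

(ii) each $\partial_jF_i$ has Lipschitz constant at most $1$ for $\|\cdot\|_\infty$,

(iii) $F$ has a root $\xi$ with

$$\|I-F'(\xi)\|_\infty\le\omega,\qquad \|\xi\|_\infty\le R:=\frac{2(1-\omega)}{9D}. \tag{1}$$

The first inequality in (1) is condition (39) of [12] for a diagonal splitting, after scaling. The second one makes $x(0)=0$ a good initial vector. There is only one root with $\|\xi\|_\infty\le R$, because $\omega+2DR<1$.

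**Definition 1.2** Each equation has a *clock*. The ticks of the clocks form independent Poisson processes of rate one on $(0,\infty)$. At each tick of clock $i$, a *method* may evaluate $F_i$ and its gradient at one point. The evaluation points and the approximations $x(t)$ are arbitrary measurable functions of all strictly earlier results, of all clocks including their future, and of an independent random seed. An *extended method* may also evaluate gradients at other times of its choice, finitely often in bounded time.

For a nonempty set $S$ of components put $\|z\|_S:=\max_{i\in S}|z_i|$. The *optimal time* $T_S(L)$ is the infimum of all $t$ for which some method satisfies

$$\Pr\big(\|x(t)-\xi\|_S\le2^{-L}\big)\ge\tfrac12\qquad\forall\,F\in\mathcal F(\Gamma).$$

Communication, memory and linear algebra are free. Since the exponential law has no memory, processors which wait or abort an evaluation are included. An equation cannot be handed to another processor.

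**Definition 1.3** A *chain* is a sequence $\mathbf j=(j_0,j_1,\dots)$ of vertices. A finite chain is continued by repeating its last entry. Its *cost* is

$$|\mathbf j|_S:=\varrho(S,j_0)+\sum_{m\ge1}2^m\varrho(j_{m-1},j_m). \tag{2}$$

We denote by $H_S(L)$ the natural logarithm of the number of infinite chains of cost at most $L$.

This number is finite, since such a chain has $j_m=j_{m-1}$ whenever $2^m>L$. Our main result, Theorem 3.3, states that for $\min(n,L)\to\infty$

$$(1-o(1))\,H_S(cL)\ \le\ T_S(L)\ \le\ (1+o(1))\,H_S(CL), \tag{3}$$

and that Pott's method with fast inner iterations attains the upper bound.

The cost (2) has a simple meaning. While a clock is silent, its equation keeps an old linearization error. This error reaches other components, damped exponentially in the distance, and is squared when it enters the next linearization. If that happens at an equation which is about to fall silent, the error survives again. A chain records such a succession of slow equations.

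The upper bound is a union bound over paths, a standard device in the study of synchronization delays. The lower bound perturbs $F$ without changing the observed data, as in Brent, Winograd and Wolfe [4], and uses random bump functions in the manner of Bakhvalov, see [11]. The level by level search in Lemma 2.3 is in the spirit of Derrida's hierarchical random energy model [6].

## 2 Silent chains and randomly perturbed M-systems

We first show that every large set of chains contains a succession of slow equations. Then we construct systems on which such a succession delays every method.

**Definition 2.1** A chain $(j_0,\dots,j_k)$ is *silent up to* $t$ if there are times $t=t_0\ge t_1\ge\dots\ge t_{k+1}=0$ such that clock $j_m$ has no tick in $(t_{m+1},t_m)$ for $m=0,\dots,k$.

**Lemma 2.2** *Let $B\ge0$. Then $H_S(B)\le\ln(4|S|)+B\ln(2\Delta)$. The number of chains $(j_0,\dots,j_k)$ of cost at most $B$ is at least*

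$$\tfrac12\exp\big(H_S(B)-2^{-k}B\ln(2\Delta)\big).$$

**Proof:** At most $\Delta^a$ vertices have distance $a$ from a given one. For $z:=1/(2\Delta)$ we have $\sum_{a\ge0}\Delta^az^{2^ma}\le(1-2^{-2^m})^{-1}$. This bound equals $2$ for $m=0$, and its product over $m\ge1$ is less than $2$. Hence $\sum_{\mathbf j}z^{|\mathbf j|_S}\le4|S|$, which gives the first assertion.

A continuation of $(j_0,\dots,j_k)$ of total cost at most $B$ satisfies $\sum_{m\ge1}2^m\varrho(j_{k+m-1},j_{k+m})\le2^{-k}B$. By the same estimate there are at most $2z^{-2^{-k}B}$ continuations. □

**Lemma 2.3** *Let $\mathcal P$ be a nonempty set of chains $(j_0,\dots,j_k)$ and $t>0$. Then*

$$\Pr(\text{no member of }\mathcal P\text{ is silent up to }t)\le2^{k+1}\exp\big(-(\ln|\mathcal P|-t)/8\big). \tag{4}$$

**Proof:** We may assume $t\le\ln|\mathcal P|$. Extend the clocks to negative times and observe them backwards from $t$. Let $u$ be the elapsed backward time. We build a chain in rounds.

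At the start of a round we have a prefix $p$, initially empty, and a nonempty set $U$ of candidates for the next entry. The clocks of the candidates have not ticked since $p$ was formed. For $j\in U$ let $w_j\ge1$ be the number of members of $\mathcal P$ which begin with $(p,j)$. Initially all possible first entries are candidates, so the potential $\Phi:=e^u\sum_{j\in U}w_j$ starts at $|\mathcal P|$.

Put $\pi_j:=w_j/\sum_{l\in U}w_l$, and let $X_j$ be the further backward time until clock $j$ ticks. By the strong Markov property the $X_j$ are independent standard exponential variables, independent of the earlier rounds. Therefore

$$M(v):=\sum_{j\in U}\pi_je^v\,\mathbf 1_{\{X_j>v\}}$$

is a martingale with $M(0)=1$. The round ends at the first $v=\tau$ at which one of the following happens. Note that $\tau$ is bounded.

- *Success:* the term of some $j$ is at least $1/8$. We append $j$ to $p$ and take all possible next entries as candidates. This multiplies $\Phi$ by at least $1/8$.
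- *Failure:* $M(v)<1/2$. We keep $p$ and delete the candidates which have ticked. The last jump of $M$ was at most $1/8$, so $\Phi$ is multiplied by $M(\tau)\ge3/8$. In particular a candidate remains.

If some $\pi_j\ge1/8$, success is immediate. Otherwise the term of $j$ can jump during the round only if $X_j\le v_j:=\ln(1/(8\pi_j))$. Summing the squared jumps we get

$$\mathrm E\,(M(\tau)-1)^2\le\sum_j\int_0^{v_j}\pi_j^2e^{2v}e^{-v}\,dv\le\sum_j\frac{\pi_j}8=\frac18 .$$

By Chebyshev's inequality each round fails with conditional probability at most $1/2$. The number $G$ of rounds up to the $(k+1)$-st success thus satisfies $\mathrm E\,(4/3)^G\le2^{k+1}$.

The completed chain has weight one, so at the end $e^u\ge8^{-G}|\mathcal P|$. It is silent up to $t$ if $u\ge t$. Markov's inequality and $\ln(4/3)/\ln8>1/8$ give (4). □

**Example 1:** Let $A$ be the adjacency matrix of $\Gamma$ multiplied by $\omega/(2\Delta)$, and

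$$F_i(x):=x_i-(Ax)_i-\phi_i(x_i),\qquad |\phi_i|,|\phi_i'|,|\phi_i''|\le\tfrac12\min(\omega,R)\ \text{ on }[-1,1]. \tag{5}$$

The map $x\mapsto x-F(x)$ is an $\omega$-contraction and preserves $[-R,R]^n$, so $F\in\mathcal F(\Gamma)$. Moreover $F'(\xi)=\Lambda-A$ is an M-matrix, where $\Lambda$ is diagonal with entries in $[1-\omega/2,2]$. With $\gamma:=\lceil\log_2(4\Delta/\omega)\rceil$, the series $\sum_l(\Lambda^{-1}A)^l\Lambda^{-1}$ shows that

$$\big(F'(\xi)^{-1}\big)_{ij}\ge2^{-1-\gamma\varrho(i,j)}.$$

Now replace one $\phi_j$ by $\phi_j+\sigma\psi$, where $\psi\ge0$ and $\sigma$ runs through an interval on which (5) holds. Then $d\xi_i/d\sigma=(F'(\xi)^{-1})_{ij}\,\psi(\xi_j)\ge0$. Hence, for $a>0$ and every Borel set $E$,

$$\operatorname{meas}\{\sigma\mid\psi(\xi_j)\ge a,\ \xi_i\in E\}\le2^{1+\gamma\varrho(i,j)}\operatorname{meas}(E)/a. \tag{6}$$

In the next two examples all coefficients $\sigma$ are uniform on $[0,1]$, independent of each other and of the clocks. The constant $\kappa>0$ depends only on $\Delta,\omega$ and is so small that (5) holds.

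**Example 2:** For integers $\nu\ge3$ choose smooth functions $\psi_\nu:\mathbb R\to[0,1]$ which equal $1$ on $[\frac1\nu,1-\frac1\nu]$, vanish outside $[\frac1{\nu+1},1-\frac1{\nu+1}]$, and satisfy $|\psi_\nu'|,|\psi_\nu''|\le C\nu^4$. At any point at most one of the $\psi_\nu'$ is nonzero. For each open dyadic interval $Q=(l2^{-r},(l+1)2^{-r})\subset[-1,1]$ with $r\ge1$ put

$$\psi_{Q,\nu}(x):=r^{-2}4^{-r}\nu^{-6}\psi_\nu(2^rx-l),\qquad \phi_i:=\kappa\Big(\sigma_i+\sum_{Q,\nu}\sigma_{i,Q,\nu}\,\psi_{Q,\nu}\Big). \tag{7}$$

For fixed $r,\nu$ the sum over $Q$ has $C^2$ norm at most $Cr^{-2}\nu^{-2}$, so the series converges in $C^2$.

**Example 3:** Entire nonlinearities are given by

$$\phi_i(x):=\kappa\sum_{\nu\ge0}\sigma_{i,\nu}\,x^\nu/\nu!\,. \tag{8}$$

These two distributions do not depend on the method or on the required accuracy.

**Lemma 2.4** *Fix the clocks such that $\mathbf j=(j_0,\dots,j_k)$ is silent up to $t$. Let $j_{-1}\in S$ be nearest to $j_0$, and put $\varrho_m:=\varrho(j_{m-1},j_m)$. Let $N\ge\max(3,k+1)$ be an integer and $g:=\lceil17\log_2N\rceil$. Consider one of the following cases.*

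(i) *An extended method is applied to Example 2, and $r:=2^{k+2}g+\gamma|\mathbf j|_S\le N$.*

(ii) *A method is applied to Example 3, and $r:=(3N)^{k+1}g+\gamma\sum_{m=0}^k(3N)^m\varrho_m$.*

*Then the probability that $\|x(t)-\xi\|_S\le2^{-r}$, while none of the equations $j_0,\dots,j_k$ is evaluated more than $N$ times before $t$, is at most $C/N$. Evaluations of gradients are included in this count.*

**Proof:** Fix the seed, and stop the method when it is about to exceed one of the counts. An evaluation of equation $j$ reveals $\phi_j'$, and at a tick also $\phi_j$, at one argument.

Take the times $t_m$ of Definition 2.1. Let $Y_m$ be the set of arguments at which the value of $\phi_{j_m}$ is obtained strictly before $t_m$, and let $Y_{-1}:=\{x_{j_{-1}}(t)\}$. By silence the evaluations in $Y_m$ take place no later than $t_{m+1}$. Hence $Y_k=\emptyset$, and for $m=0,\dots,k$ *the results strictly before $t_m$ determine $Y_{m-1}$*.

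Put $r_k:=g$ and

$$r_{m-1}:=\begin{cases}2r_m+\gamma\varrho_m+g&\text{in case (i)},\\ 3Nr_m+\gamma\varrho_m&\text{in case (ii)}.\end{cases}$$

Then $r_m\le r_{-1}\le r$. Let $B_m$ be the event $\operatorname{dist}(\xi_{j_m},Y_m)\le2^{-r_m}$. We have to bound $\Pr(B_{-1})$. Since $B_k$ is empty and $k+1\le N$, it suffices to show

$$\Pr(B_{m-1}\setminus B_m)\le CN^{-2},\qquad m=0,\dots,k. \tag{9}$$

Write $i:=j_{m-1}$ and $j:=j_m$. Let $E$ be the closed $2^{-r_{m-1}}$-neighborhood of $Y_{m-1}$. Then $B_{m-1}=\{\xi_i\in E\}$ and $\operatorname{meas}(E)\le2N2^{-r_{m-1}}$.

*Case (i).* Consider the dyadic intervals $Q$ of length $2^{-r_m}$. The *core* of $Q$ is what remains when the fraction $N^{-2}$ is removed at each end. The complement of the cores in $[-1,1]$ has measure $4N^{-2}$. By (6), applied to the constant term $\sigma_j$, the component $\xi_j$ lies in a core except with probability $8N^{-2}/\kappa$.

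For $N^2\le\nu\le N^2+N$ let $\Omega_{Q,\nu}$ be the following event: $\xi_j\in Q$, $Y_m\cap Q=\emptyset$, and $\nu$ is the least index in this range for which $\psi_{Q,\nu}'$ vanishes at all arguments where $\phi_j'$ is obtained before $t_m$. These events are disjoint. Each of the at most $N$ arguments excludes at most one index. So one of the events occurs whenever $B_m$ fails and $\xi_j$ lies in a core.

Fix all coefficients except $\sigma:=\sigma_{j,Q,\nu}$, and suppose that $\Omega_{Q,\nu}$ occurs for one value of $\sigma$. By induction over the evaluations, all results before $t_m$ are then the same for every $\sigma$, and so is $E$. Also $\xi_j\in Q$ for every $\sigma$, because a root with $\xi_j\notin Q$ would be the root for all $\sigma$. Thus $\Omega_{Q,\nu}$ does not depend on $\sigma$.

On the core of $Q$ we have, using $r_m\le N$ and $\nu\le2N^2$,

$$\kappa\,\psi_{Q,\nu}\ge a:=\kappa\,2^{-6}N^{-14}4^{-r_m}.$$

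By (6), the conditional probability given $\Omega_{Q,\nu}$ that $\xi_j$ lies in the core and $\xi_i\in E$ is at most

$$2^{1+\gamma\varrho_m}\cdot2N2^{-r_{m-1}}/a=2^8N^{15}2^{-g}/\kappa\le CN^{-2}.$$

Summing over the disjoint events gives (9).

*Case (ii).* Fix all coefficients except $s:=(\sigma_{j,0},\dots,\sigma_{j,2N})$. Each result of equation $j$ is an affine function of $s$, chosen on the basis of earlier results. By successive conditioning, given all results before $t_m$, the vector $s$ is uniform on the section of the unit cube by the affine subspace which these results define.

Write

$$\psi(x):=\kappa\prod_{y\in Y_m}(x-y)^2=\kappa\sum_{\nu\le2N}v_\nu x^\nu/\nu!\,.$$

Values and derivatives were obtained only on $Y_m$, so $v$ is parallel to this subspace. Moreover $\|v\|_\infty\le(2N)!\,4^N\le N^{6N}$.

Condition also on the line through $s$ with direction $v$. Then $s=s_0+\sigma v$ with $\sigma$ uniform on an interval. This interval has length at least $N^{-6N-3}$ unless $s$ is within $N^{-3}$ of the boundary of the cube, an event of probability at most $CN^{-2}$. Outside $B_m$ we have $\psi(\xi_j)\ge\kappa2^{-2Nr_m}$. On a long interval, (6) therefore bounds the conditional probability of $B_{m-1}\setminus B_m$ by

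$$N^{6N+3}\cdot4N2^{-Nr_m}/\kappa\le4N^{4-11N}/\kappa\le CN^{-2}.$$

This proves (9). □

## 3 Main results

The upper bound is attained by the method (35) of [12], with $B^k=I$ and with the entrywise Jacobian of Example 1 of that paper. In continuous time it reads as follows.

**Algorithm: Asynchronous Newton-iterative method**

Start with $x(0)=0$. Each of the quantities $F_i$ and $\partial_jF_i$, $j\in U_i$, is evaluated again and again. An evaluation begins at time $0$ or at a tick, reads the components of $x$ at arbitrary moments before the next tick, and is stored at that tick. The quantities of equation $i$ may share clock $i$, or the derivatives may have independent clocks of rate one of their own.

Equation $i$ is *ready* when each of its quantities has been stored at least once. From then on the inner iteration

$$x_i\ \leftarrow\ x_i-F_i(y)-\sum_{j\in U_i}\partial_jF_i(z^j)\,(x_j-y_j) \tag{10}$$

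runs asynchronously with the latest stored results, where $y$ and $z^j$ are their evaluation points. There are finitely many updates in bounded time. Their speed is described by a number $\delta>0$: if equation $i$ is ready at time $s-\delta$, then $x_i(s)$ comes from an update which read all its inputs during $[s-\delta,s]$.

With shared clocks and $z^j=y$ this is a method in the sense of Definition 1.2. In general it is an extended method.

**Theorem 3.1** *Let $F\in\mathcal F(\Gamma)$, $L\ge2$, $t>0$ and $0<\theta<1$. Then the Algorithm satisfies*

$$\Pr\big(\|x(t)-\xi\|_S>2^{-L}\big)\le\exp\Big(H_S(CL)+C\delta L+C\ln\tfrac2\theta\,\ln L-(1-\theta)t\Big). \tag{11}$$

**Proof:** The error after the update (10) is

$$\big((I-F'(\xi))(x-\xi)\big)_i-\big(F(y)-F'(\xi)(y-\xi)\big)_i-\sum_{j\in U_i}\big(\partial_jF_i(z^j)-\partial_jF_i(\xi)\big)(x_j-y_j).$$

Among the components in $U_i$, let $e_1$ be the largest error of $x$, and $e_2$ the largest error of $y$ and the $z^j$. The new error is at most $(\omega+De_2)e_1+\frac32De_2^2$. If $e_2\le R$, then by (1) it is at most

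$$R\,q\max\{e_1/R,\ (e_2/R)^2\},\qquad q:=(2+\omega)/3<1. \tag{12}$$

By induction all the numbers $u_i(s):=|x_i(s)-\xi_i|/R$ are at most $1$.

If equation $i$ is ready at time $s-\delta$, then (12) gives a step from $(i,s)$ to some $(l,s')$, with $l\in U_i$ and $s'\le s$, of one of two kinds.

- *Linear step:* $u_i(s)\le q\,u_l(s')$ and $s'\ge s-\delta$.
- *Quadratic step:* $u_i(s)\le q\,u_l(s')^2$, and some clock of equation $i$ ticks at most once in the window $(s',s-\delta)$. Here $s'$ is the moment at which the stored evaluation read $x_l$.

If equation $i$ is not ready at time $s-\delta$, we stop. Then one of its clocks has no tick in the window $(0,s-\delta)$. Windows may be empty.

Suppose that the error at time $t$ exceeds $2^{-L}$ at some $i\in S$, and follow these steps from $(i,t)$. Give a step the weight $2^m$ if $m$ quadratic steps precede it. The total weight $W$ always satisfies $2^{-L}<q^W$, so $W\le C'L$ and the process stops.

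Let $j_0,\dots,j_{k-1}$ be the equations from which the quadratic steps start, and $j_k$ the one at which we stop. If there are $l_m$ linear steps of weight $2^m$, then

$$W=\sum_m2^ml_m+2^k-1,\qquad\varrho(S,j_0)\le l_0,\qquad\varrho(j_{m-1},j_m)\le l_m+1.$$

Hence $|\mathbf j|_S\le2C'L$ and $k+1\le K:=\lfloor\log_2(C'L+1)\rfloor+1$. The windows are disjoint, are ordered in time, and have total length at least $t-\delta(C'L+1)$.

Pad to $K$ windows by empty ones, and shrink all windows to integer endpoints. This loses a length of at most $2K$. There are at most $e^{H_S(2C'L)}$ chains, $(D+1)^K$ choices of clocks, and

$$\binom{\lfloor t\rfloor+2K}{2K}\le e^{2K}(1+t/K)^{2K}$$

choices of windows. Disjoint windows $I$ are independent, so each choice occurs with probability

$$\prod_I e^{-|I|}(1+|I|)\le e^{-t+\delta(C'L+1)+2K}(1+t/K)^K.$$

Now $(1+t/K)^{3K}\le(3/\theta)^{3K}e^{\theta t}$ and $K\le C\ln L$ give (11). □

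The next theorem shows that the term $H_S$ is unavoidable, even if derivatives are available without waiting. The permitted number of evaluations enters only through its logarithm.

**Theorem 3.2** *Let $c:=1/(2\gamma)$, let $L\ge3$, and let $N\ge L$ be an integer. There is a constant $C$ with the following property. Apply any extended method to Example 2, and let*

$$0<t\le H_S(cL)-C\ln N.$$

*Then the probability that $\|x(t)-\xi\|_S\le2^{-L}$, while no equation within distance $cL$ of $S$ is evaluated more than $N$ times before $t$, is at most $C/L$.*

*Moreover, for all $L$ larger than a constant,*

$$T_S(L)\ge H_S(cL)-C\ln\big(L+H_S(cL)\big). \tag{13}$$

**Proof:** Write $H:=H_S(cL)$ and take $g$ from Lemma 2.4.

First let $L\ge8g$. Let $k\ge0$ be the largest integer with $2^{k+3}g\le L$, and let $\mathcal P$ be the set of chains $(j_0,\dots,j_k)$ of cost at most $cL$. Since $2^{-k}L<16g$, Lemma 2.2 gives $\ln|\mathcal P|\ge H-C'\ln N$. For large $C$ we thus have $\ln|\mathcal P|-t\ge16\ln N$.

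Since $2^{k+1}\le N$, Lemma 2.3 gives a member of $\mathcal P$ which is silent up to $t$, except with probability $1/N$. It depends only on the clocks, stays within distance $cL$ of $S$, and satisfies $2^{k+2}g+\gamma|\mathbf j|_S\le L\le N$. Lemma 2.4(i) yields the assertion.

Now let $L<8g$. By Lemma 2.2, $t\le\ln|S|-\ln N$ for large $C$. Except with probability $(1-e^{-t})^{|S|}\le e^{-N}$, some clock $j\in S$ has not ticked before $t$. Then $x(t)$ does not depend on the constant term $\sigma_j$ in (7). By (6), the probability of $|x_j(t)-\xi_j|\le2^{-L}$ is at most $4\cdot2^{-L}/\kappa$.

For (13) take a method and $N:=\lceil L+3H\rceil$. Counting constant chains shows that at most $e^H$ vertices lie within distance $cL$ of $S$. For $t\le H$, the probability that one of their clocks ticks more than $N$ times is at most $e^{H+(e-1)t-N}\le e^{-L}$. So for large $L$ and $t\le H-C\ln N$, the probability of success, averaged over $F$, is less than $1/2$. The same then holds for some fixed $F$. □

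**Theorem 3.3** *For $\min(n,L)\to\infty$, uniformly in $\Gamma$ and $S$,*

$$(1-o(1))\,H_S(cL)\le T_S(L)\le(1+o(1))\,H_S(CL).$$

*If $\delta L=o(H_S(CL))$, for example if $\delta=1/L$, the Algorithm attains the upper bound with probability tending to one. Furthermore*

$$T_S(L)\ge(1-o(1))\Big(\ln|S|+\tfrac12\log_2L\cdot\ln\min(n,L)\Big). \tag{14}$$

**Proof:** Put $\lambda:=\log_2L$ and $\ell:=\log_2n$. Let $V_-(a)$ and $V_+(a)$ be the smallest and the largest size of a ball of radius $a$ in $\Gamma$. Sharing the cost equally among the levels, respectively allowing the full cost at each level, we get

$$\sum_{1\le m\le\lambda}\ln V_-(2^{-m}L/\lambda)\ \le\ H_S(L)-\ln|S|\ \le\sum_{0\le m\le\lambda}\ln V_+(2^{-m}L). \tag{15}$$

Since $\Gamma$ is connected, $V_-(a)\ge\max(1,\min(a,n))$. Thus the $m$-th term on the left is at least $\min(1,\ell/\lambda)\,(\lambda-m-\log_2\lambda)\ln2$, and

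$$H_S(L)\ge\ln|S|+(\tfrac12-o(1))\,\lambda\ln\min(n,L).$$

In particular $H_S(cL)/\ln L\to\infty$. Both lower bounds now follow from (13). The upper bound follows from (11), if $\theta$ tends to zero slowly enough. □

An order of convergence greater than one, uniformly in $n$, would mean $T_{\{i\}}(L)=O(\ln L)$. By (14) this fails on every sequence of connected graphs of bounded degree with $n\to\infty$. On grids we obtain the exact replacement.

**Corollary 3.4** *Let $\Gamma$ be the grid $\{1,\dots,b\}^d$, where $2d\le\Delta$. For $L\to\infty$ and $b\ge L$,*

$$T_S(L)=(1+o(1))\Big(\ln|S|+\frac{d}{2\ln2}\,\ln^2L\Big).$$

**Proof:** We have $V_+(a)\le(2a+1)^d$, and $V_-(a)\ge(a/d)^d$ for $a\le b$. By (15), both $H_S(cL)$ and $H_S(CL)$ equal $\ln|S|+\frac d2\lambda^2\ln2+O(\lambda\ln\lambda)$. □

In this range the best error of a single component at time $t$ is therefore

$$\exp\Big(-\exp\big((1+o(1))\sqrt{(2\ln2)\,t/d}\,\big)\Big).$$

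On graphs of exponential growth even superlinear convergence is lost.

**Corollary 3.5** *For a family of graphs as in Definition 1.1, let $V(a)$ be the largest size of a ball of radius $a$, and let $T(L)$ be the supremum of $T_{\{i\}}(L)$ over all its graphs and vertices. Then $T(L)=o(L)$ if and only if $\ln V(a)=o(a)$.*

**Proof:** If $\ln V(a)=o(a)$, the right side of (15) is $o(L)$, and we use (11) with $\theta=1/2$ and $\delta=1/L$. Conversely, counting constant chains gives $H_{\{i\}}(cL)\ge\ln V(cL)$ for a suitable graph and vertex. Hence $T(L)\ge\frac12\ln V(cL)-C\ln L$ by (13). □

We next compare with the *synchronous Newton method*. It evaluates all equations at one point, waits until every clock has ticked, and solves the linear system at no cost. Let $T^{\rm syn}(L)$ be the time of Definition 1.2 for this one method and $S=\{1,\dots,n\}$. Put $h_n:=1+\frac12+\dots+\frac1n$.

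**Corollary 3.6** *Let $S=\{1,\dots,n\}$.*

(i) *For $\min(n,L)\to\infty$, uniformly in $\Gamma$,*

$$\frac{T^{\rm syn}(L)}{T_S(L)}\le(1+o(1))\sqrt{\tfrac12\log_2n}\,.$$

*Equality holds if $\Gamma$ is a path and $\log_2L=\sqrt{2\log_2n}$.*

(ii) *Let $\Gamma$ be fixed. On Example 2 every method satisfies almost surely*

$$\mathcal O:=\liminf_{t\to\infty}\big(\max\{0,-\ln\|x(t)-\xi\|_\infty\}\big)^{1/t}\le2^{1/h_n}.$$

*The synchronous Newton method has $\mathcal O\ge2^{1/h_n}$ almost surely for every $F\in\mathcal F(\Gamma)$.*

**Proof:** By (1), a Newton step takes an error $e\le R$ to at most

$$\frac{De^2}{2(1-\omega-DR)}=\frac{e^2}{7R}.$$

So $\lambda+O(1)$ steps suffice. For $F_i=y_i+y_i^2/2$ with $y_i:=x_i+R$, a step takes $y_i$ to at least $y_i^2/4$, so $\lambda-O(1)$ steps are needed. The durations of the steps are independent maxima of $n$ exponential variables, with mean $h_n$ and variance less than $2$. This gives the last assertion of (ii) and, for $\min(n,L)\to\infty$, the formula $T^{\rm syn}(L)=(1+o(1))\lambda\ln n$.

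By (14), the ratio in (i) is at most

$$(1+o(1))\,\frac{\lambda\ell}{\ell+\frac12\lambda\min(\lambda,\ell)}.$$

For $\lambda\ge\ell$ the fraction is at most $2$. For $\lambda\le\ell$ it is at most $\sqrt{\ell/2}$, because $\ell+\lambda^2/2\ge\lambda\sqrt{2\ell}$. On a path with $\lambda=\sqrt{2\ell}$, Corollary 3.4 gives $T_S(L)=(2+o(1))\ln n$, and equality follows.

For the first assertion of (ii), go backwards from $t$. Repeatedly choose the clock which has been silent longest and move to its last tick. With the clocks extended to negative times, the lengths of these moves are independent and identically distributed with mean $h_n$.

Fix $\varepsilon>0$. With probability tending to one we get a chain, silent up to $t$, with $k\le(1+\varepsilon)t/h_n$ and cost at most $2^{k+1}n$. Put $N:=\lceil2^{(1+2\varepsilon)t/h_n}\rceil$. Then $r\le N$ in Lemma 2.4(i) for large $t$, and with probability tending to one no clock ticks more than $N$ times. Hence $\Pr(\|x(t)-\xi\|_\infty\le2^{-N})\to0$. By Fatou's lemma the error almost surely exceeds $2^{-N}$ for infinitely many integers $t$. Now let $\varepsilon\to0$. □

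Example 2 is only required to be $C^2$, and on smoother systems a method with memory can interpolate to high order. This does not restore an order greater than one.

**Theorem 3.7** *Let $\Gamma$ be the grid of Corollary 3.4, let $i$ be a vertex and $\varepsilon>0$. Apply any method to the entire system of Example 3. If $L\to\infty$, $b\ge L$ and*

$$0<t\le\Big(\frac d4-\varepsilon\Big)\frac{\ln^2L}{\ln\ln L},$$

*then $\Pr(|x_i(t)-\xi_i|\le2^{-L})\to0$, uniformly in the method.*

**Proof:** Take $S=\{i\}$ and $N:=\lceil\ln^2L\rceil$. Let $k$ be the largest integer with $2(3N)^{k+1}g\le L$, so that $k=(\frac12+o(1))\ln L/\ln\ln L$. Let $\mathcal P$ consist of the chains with $j_0=i$ and

$$\varrho(j_{m-1},j_m)\le\frac{L}{2\gamma k\,(3N)^m},\qquad m=1,\dots,k.$$

Each of them has $r\le L$ in Lemma 2.4(ii). Moreover

$$\ln|\mathcal P|\ge d\sum_{m=1}^k\big(\ln L-m\ln(3N)-\ln(2\gamma kd)\big)=\Big(\frac d4-o(1)\Big)\frac{\ln^2L}{\ln\ln L}.$$

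By Lemma 2.3 one of these chains is silent up to $t$ with probability tending to one. All of them stay within distance $L$ of $i$. The probability that a clock in this ball ticks more than $N$ times is at most $(2L+1)^de^{(e-1)t-N}\to0$. Lemma 2.4(ii) completes the proof. □

**Remark:** Two gaps remain. On general graphs the bounds of Theorem 3.3 differ by a constant factor in the argument $L$, which disappears from the leading term on grids. For entire nonlinearities a factor of order $\ln\ln L$ separates Theorem 3.7 from Corollary 3.4.

## References

[1] G.M. Baudet. *Asynchronous iterative methods for multiprocessors*. J. Assoc. Comput. Mach., 25(2): 226-244. 1978.

[2] D.P. Bertsekas and J.N. Tsitsiklis. *Parallel and distributed computation: numerical methods*. Prentice Hall. 1989.

[3] A. Bojańczyk. *Optimal asynchronous Newton method for the solution of nonlinear equations*. J. Assoc. Comput. Mach., 31(4): 792-803. 1984.

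[4] R. Brent, S. Winograd, and P. Wolfe. *Optimal iterative processes for root-finding*. Numer. Math., 20: 327-341. 1973.

[5] E.M. Chayti and M. Jaggi. *Second-order optimization with asynchronous curvature*. arXiv:2510.15714. 2025.

[6] B. Derrida. *A generalization of the random energy model which includes correlations between energies*. J. Physique Lett., 46: 401-407. 1985.

[7] M.N. El Tarazi. *Some convergence results for asynchronous algorithms*. Numer. Math., 39: 325-340. 1982.

[8] R. Hannah and W. Yin. *More iterations per second, same quality – why asynchronous algorithms may drastically outperform traditional ones*. arXiv:1708.05136. 2017.

[9] D. Kovalev, K. Mishchenko, and P. Richtárik. *Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates*. arXiv:1912.01597. 2019.

[10] F. Mansoori and E. Wei. *Superlinearly convergent asynchronous distributed network Newton method*. arXiv:1705.03952. 2017.

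[11] E. Novak. *Deterministic and stochastic error bounds in numerical analysis*. Lecture Notes in Mathematics 1349, Springer. 1988.

[12] M. Pott. *On asynchronous Newton-iterative methods*. Sonderforschungsbereich 343, Universität Bielefeld.

[13] A. Rodomanov and D. Kropotov. *A superlinearly-convergent proximal Newton-type method for the optimization of finite sums*. Proc. 33rd International Conference on Machine Learning. 2016.

[14] A.H. Sherman. *On Newton-iterative methods for the solution of systems of nonlinear equations*. SIAM J. Numer. Anal., 15(4): 755-771. 1978.

[15] A. Tyurin and P. Richtárik. *Optimal time complexities of parallel stochastic optimization methods under a fixed computation model*. Advances in Neural Information Processing Systems 36. 2023.

[16] R.E. White. *Parallel algorithms for nonlinear problems*. SIAM J. Alg. Disc. Meth., 7(1): 137-149. 1986.
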